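\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theorembodyfont{\rm}
\newtheorem{example}{Example}
\newcommand{\qed}{\nobreak\hfill $\square$\medskip}
\def\proof{\noindent{\it Proof.} }
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\iD{{\cal D}}
\def\iN{{\cal N}}
\def\bbbc{{\mathbb C}}
\def\Ex{{\mathbb E}\,}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\LARGE {\bf Optimal State Estimation}}
\bigskip
\centerline{\LARGE {\bf by Measurements on Few Levels}}
\bigskip\bigskip

\begin{quote}
{\bf Abstract:} A $k\times k$ density matrix of rank at most $r$ is estimated
from $n$ copies. The copies are measured one at a time and adaptively, by POVMs
whose effects are sums of positive matrices supported on at most $s$ levels of
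a fixed basis. For the squared Hilbert-Schmidt distance, $s=2$ already gives
the minimax risk of arbitrary single-copy measurements, up to an absolute
constant. For the infidelity there is a sharp threshold. If
$s\ge\min\{r+1,k\}$, then the minimax risk has the order $\min\{1,kr^2/n\}$,
with no logarithmic factor, and no single-copy scheme has a smaller order. If
$2\le s<\min\{r+1,k\}$, then for fixed $k$ the order is $n^{-1/2}$. The
Hilbert-Schmidt order is also determined when only the observables of the
individual matrix entries are available. The optimal worst-case schemes come
from the minimax theorem, and no computational efficiency is claimed.
\end{quote}

\section{Introduction}

The accuracy of quantum state estimation depends on the measurements that can
be performed. The simplest way to learn a density matrix is to measure its
entries, which needs the interference of only two basis states at a time. This
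scheme was analysed by Petz, Hangos and Magyar \cite{PHM}. They stressed that
non-invertible states cause difficulties, and they named the Hilbert-Schmidt
distance and the fidelity as measures of accuracy. Their work leads to the
question answered here: how many levels must interfere for optimal estimation
of a state of given rank?

Measurements of selected entries are known to identify generic states of low
rank \cite{FSC,Goy,BDK}. The optimal error bounds in Hilbert-Schmidt and trace
norm, on the other hand, were obtained with measurement vectors spread over all
the $k$ levels \cite{KRT,GKKT}. Lower bounds valid for adaptive schemes are in
\cite{CHLLS,KLMR,NZ}. For the infidelity, the minimax order $1/n$ is known for
a qubit \cite{AG}. For rank $r$, the adaptive schemes of \cite{CHLLS,FO} reach
$kr^2/n$ up to logarithmic factors, again with unrestricted measurement
vectors.

It is shown below that, for adaptive single-copy POVMs, the answer is two
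levels for the Hilbert-Schmidt distance (Theorem \ref{T:HS}) and exactly
$\min\{r+1,k\}$ levels for the fidelity (Theorem \ref{T:fid}). Optimality is
meant up to absolute constants, for all $n$, $k$ and $r$. The case $s=k$ of
Theorem \ref{T:fid} also removes the logarithmic factors from the bound of
\cite{CHLLS,FO}, in terms of the mean infidelity. The proofs rest on a
determinant inequality for a qubit, which is summed over planes supported on
few levels.

\section{The estimation scheme}

Let $k\ge2$ and fix an orthonormal basis $e_1,\dots,e_k$ of $\bbbc^k$, with
matrix units $E_{ij}$. The set of density matrices is $\iD_k$, and those of
rank at most $r$ form $\iD_{k,r}$ $(1\le r\le k)$. The operator, trace and
Hilbert-Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For a
subspace $W$, the projection onto $W$ is $P_W$, and $A_W:=P_WAP_W$. The letters
$c,C$ denote positive absolute constants which may change from line to line,
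and $f\asymp g$ means $cg\le f\le Cg$.

A positive matrix is called {\bf $s$-level} if it is a finite sum of matrices
$vv^*$, where each $v$ has at most $s$ non-zero coordinates. (This notion
appears as factor width in \cite{Boman} and in the theory of multilevel
coherence \cite{Ring}.) A measurement is a finite POVM $M=(M_x)$, and it is
$s$-level if all the $M_x$ are. In optical terms, every detector receives light
from at most $s$ input modes. For $s\ge k$ there is no restriction. A
{\bf mixture} of measurements means that one of them is chosen at random and
the choice is recorded. Mixtures of $s$-level measurements are $s$-level.

\begin{example}\label{X:entry}
The {\bf entry observables} of \cite{PHM} are
$$
E_{ii},\qquad E_{ij}+E_{ji},\qquad {\rm i}E_{ij}-{\rm i}E_{ji}\qquad(i<j).
$$
Their spectral projections give 2-level measurements with at most three
outcomes. \qed
\end{example}

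In an {\bf estimation scheme}, $n$ copies of the true state $\rho$ are measured
one after another, each of them once. Every measurement may depend on the
earlier outcomes, and the estimate $\Phi_n\in\iD_k$ is a function of all the
outcomes. A random choice among finitely many such schemes is also allowed.

The fidelity is $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1^2$, and the
{\bf Bures distance} $b$ is given by $b^2=2-2\sqrt F$. Since
$1-F\le b^2\le2(1-F)$, the squared Bures distance can replace the infidelity.
The following facts are standard, see \cite{Wat}.
\begin{itemize}
\item[(B1)] $b$ is a metric, $b^2$ is convex in each variable, and
$b(\rho,\sigma)^2\le\|\rho-\sigma\|_1$.
\item[(B2)] If $\rho=UU^*$ and $\sigma=U_0U_0^*$ with matrices of the same
size, then $b(\rho,\sigma)\le\|U-U_0\|_2$. Equality holds after multiplying $U$
from the right by a suitable unitary.
\item[(B3)] There is an orthonormal basis $\{x\}$ such that
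$b(\rho,\sigma)^2=\sum_x(\<x,\rho x\>^{1/2}-\<x,\sigma x\>^{1/2})^2$.
\end{itemize}
The {\bf minimax risks} are
$$
R_2(n,k,r,s):=\inf\sup_{\rho\in\iD_{k,r}}\Ex\|\Phi_n-\rho\|_2^2,\qquad
R_b(n,k,r,s):=\inf\sup_{\rho\in\iD_{k,r}}\Ex b(\Phi_n,\rho)^2,
$$
where the infimum is over the schemes using $s$-level measurements.

For any finite family $M$ of positive matrices and for $A,B\ge0$, put
$$
h_M(A,B):=\sum_x\frac{(\Tr M_x(A-B))^2}{\Tr M_x(A+B)}\qquad(0/0:=0).
$$
This quantity is additive and positively homogeneous in the family. By the
Schwarz inequality it does not decrease when an $M_x$ is split into positive
summands. If $M$ is a measurement with outcome distributions $p$ and $p'$ in
the states $\rho$ and $\sigma$, then
\begin{equation}\label{E:hell}
\tfrac12h_M(\rho,\sigma)\le\sum_x\big(\sqrt{p_x}-\sqrt{p'_x}\big)^2\le
\min\{h_M(\rho,\sigma),\KL(p\|p')\},
\end{equation}
where $\KL$ is the relative entropy.

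\section{Measurements adapted to a state}

Given a state $\sigma$, we construct a measurement on few levels which
separates it from all other states at the same time. The construction starts
with a qubit. For an operator $B$ on a two-dimensional space, let
$B^\sharp:=(\Tr B)I-B$. Then $B^\sharp B=(\det B)I$, $\det B^\sharp=\det B$ and
\begin{equation}\label{E:pol}
\det(A-B)=\det A-\Tr B^\sharp A+\det B.
\end{equation}

\begin{lemma}\label{L:qubit}
For a positive $2\times2$ matrix $B$ there is a family $N$ of six positive
matrices with sum $B^\sharp$ such that
$$
-\det(A-B)\le9\,h_N(A,B)\qquad\mbox{for every }A\ge0.
$$
\end{lemma}

\proof
Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the Pauli matrices and
$L=(B^\sharp)^{1/2}$. Take the matrices $L(I\pm\Gamma_a)L/6$, the transforms of
the standard qubit tomography. Write $\beta=\det B$ and
$$
L(A-B)L=\tfrac12(tI+y\cdot\Gamma),\qquad t=\Tr B^\sharp A-2\beta\ge-2\beta.
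$$
Since $\det A\ge0$, (\ref{E:pol}) gives $-\det(A-B)\le t+\beta$. This settles
the case $t=\beta=0$. Otherwise, the numerators in $h_N$ are
$(t\pm y_a)^2/36$ and the denominators are at most $(t+4\beta)/3$, so
$$
h_N(A,B)\ge\frac{3t^2+|y|^2}{6(t+4\beta)}.
$$
If $t\ge2\beta$, then $h_N\ge t/6$ and $-\det(A-B)\le3t/2$. If $t<2\beta$, then
$\beta>0$, $h_N\ge|y|^2/(36\beta)$ and $-\det(A-B)=(|y|^2-t^2)/(4\beta)$. \qed

The next lemma is a form of the Cauchy-Binet formula. Identities of this kind
are used in volume sampling \cite{DW}.

\begin{lemma}\label{L:planes}
Let $W\subset\bbbc^k$ have codimension $m$. Then $P_W$ is $(m+1)$-level.
Moreover, there are finitely many two-dimensional subspaces $E\subset W$, each
supported on at most $m+2$ coordinates, and numbers $p_E\ge0$ such that
\begin{eqnarray}
\sum_Ep_E\det T_E&=&\tfrac12\big((\Tr T_W)^2-\|T_W\|_2^2\big),\label{E:det}\\
\sum_Ep_E\,(T_E)^\sharp&=&(\Tr T_W)P_W-T_W\label{E:adj}
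\end{eqnarray}
for every self-adjoint $T$. Here $\det$ and $\sharp$ are computed on $E$.
\end{lemma}

\proof
Let $j\in\{1,2\}$. We may assume $\dim W\ge j$, since otherwise the empty sum
gives the corresponding statement. Let $v_1,\dots,v_m$ be an orthonormal basis
of $W^\perp$. The map $\xi\mapsto\xi\wedge v_1\wedge\dots\wedge v_m$ is an
isometry from $\bigwedge^jW$ into $\bigwedge^{m+j}\bbbc^k$.

For a set $S$ of $m+j$ coordinates we have $\dim(W\cap\bbbc^S)\ge j$. Choose an
orthonormal basis $f_1,\dots,f_{m+j}$ of $\bbbc^S$ with $f_1,\dots,f_j\in W$,
and put $z_S=f_1\wedge\dots\wedge f_j$. For $\xi\in\bigwedge^jW$,
$$
\<f_1\wedge\dots\wedge f_{m+j},\ \xi\wedge v_1\wedge\dots\wedge v_m\>
=\gamma_S\<z_S,\xi\>,\qquad\gamma_S:=\det\big(\<f_{j+a},v_{a'}\>\big)_{a,a'=1}^m.
$$
Indeed, for decomposable $\xi$ the left-hand side is a block triangular
determinant. As $S$ varies, the vectors $f_1\wedge\dots\wedge f_{m+j}$ form an
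orthonormal basis. Hence $\sum_S|\gamma_S|^2z_Sz_S^*$ is the identity of
$\bigwedge^jW$.

For $j=1$ this is the first statement. For $j=2$, take the planes spanned by
$f_1,f_2$, with the weights $|\gamma_S|^2$. The trace against $T\otimes T$
gives (\ref{E:det}). Polarizing this identity of quadratic forms by means of
(\ref{E:pol}) gives (\ref{E:adj}). \qed

\begin{lemma}\label{L:complete}
If $T\ge0$ and $\Tr T\le s-1$, then $I+T$ is $s$-level.
\end{lemma}

\proof
We may assume $T\ne0$. Choose $i_1,\dots,i_s$ independently with probabilities
$\pi_i=T_{ii}/\Tr T$, and let $D=\sum_aE_{i_ai_a}/\pi_{i_a}$. The positive
matrix $DTD$ is supported on at most $s$ coordinates, and
$$
\frac{\Ex DTD}{s(s-1)}=T+\frac{\Tr T}{s-1}\sum_{i:\,\pi_i>0}E_{ii}.
$$
Adding a positive diagonal matrix, we get $I+T$. \qed

\begin{prop}\label{P:HS}
Let $\sigma\in\iD_k$, let $W$ have codimension $m$, and put
$\mu=\Tr\sigma_W$. There is an $(m+1)$-level measurement $M'$ and, if $\mu>0$,
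an $(m+2)$-level measurement $M$ with the following property. For every
$\rho\in\iD_k$, with $\Delta=\rho-\sigma$ and $\nu=\Tr\rho_W$,
\begin{eqnarray}
(\nu-\mu)^2&\le&2(\mu+\nu)\,h_{M'}(\rho,\sigma),\label{E:mass}\\
\|\Delta_W\|_2^2&\le&36\,\mu\,h_M(\rho,\sigma)+(\nu-\mu)^2.\label{E:block}
\end{eqnarray}
In particular, for every $\sigma$ there is a 2-level measurement $M$ such that
\begin{equation}\label{E:two}
\|\rho-\sigma\|_2^2\le36\,h_M(\rho,\sigma)\qquad(\rho\in\iD_k).
\end{equation}
\end{prop}

\proof
Let $M'$ consist of $P_W/2$ and $(I+P_{W^\perp})/2$. It is $(m+1)$-level by
Lemmas \ref{L:planes} and \ref{L:complete}, and its first effect gives
(\ref{E:mass}).

For each plane $E$ of Lemma \ref{L:planes}, take the family of Lemma
\ref{L:qubit} for $B=\sigma_E$ and multiply it by $p_E/(2\mu)$. By
(\ref{E:adj}), the sum of all these matrices is $(I-T)/2$, where
$T=P_{W^\perp}+\sigma_W/\mu$. Since $\Tr T=m+1$, the remaining effect $(I+T)/2$
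is $(m+2)$-level. For the resulting measurement $M$, Lemma \ref{L:qubit} and
(\ref{E:det}) yield
$$
h_M(\rho,\sigma)\ge-\frac1{18\mu}\sum_Ep_E\det\Delta_E
=\frac{\|\Delta_W\|_2^2-(\nu-\mu)^2}{36\mu}.
$$
The choice $W=\bbbc^k$ gives (\ref{E:two}). \qed

For the fidelity, the small eigenvalues must be resolved more finely. As in
\cite{CHLLS,FO}, we measure in the orthogonal complements of the leading
eigenvectors. Here all the scales are combined into one measurement. It will be
important that $\sigma$ may have any rank.

\begin{prop}\label{P:fid}
For every $\sigma\in\iD_k$, $1\le r\le k$ and $\eps>0$ there is an
$(r+1)$-level measurement $M$ such that
$$
b(\rho,\sigma)^2\le C\big(r\,h_M(\rho,\sigma)+b(\rho,\iD_{k,r})^2+\eps\big)
\qquad(\rho\in\iD_k).
$$
\end{prop}

\proof
In this proof matrix entries refer to an eigenbasis of $\sigma$, with
eigenvalues $\sigma_1\ge\dots\ge\sigma_k$. Let $W_m$ be the span of the
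eigenvectors of index greater than $m$, and set
$$
\mu_m=\Tr\sigma_{W_m},\qquad\theta=\frac{\mu_r+\eps}{24r},\qquad
\lambda_i=\sigma_i+\theta\quad(1\le i\le r).
$$
With $1/\lambda_0:=0$, define the weights
$w_m=\mu_m(1/\lambda_{m+1}-1/\lambda_m)\ge0$ for $0\le m<r$. Then
$$
\sum_{m<r}w_m=\sum_{i=1}^k\frac{\sigma_i}{\lambda_{\min\{i,r\}}}
\le r+\frac{\mu_r}\theta\le25r.
$$
Let $M^{(m)}$ and $M'^{(m)}$ be the measurements of Proposition \ref{P:HS} for
$W_m$. Denote their $h$-values at $(\rho,\sigma)$ by $h_m$ and $h'_m$, and put
$$
H:=\sum_{m=0}^{r-1}w_m(h_m+h_m')+\sum_{m=1}^rh'_m,
$$
where terms of weight zero are omitted. All the measurements occurring here are
$(r+1)$-level and their total weight is at most $51r$. Let $M$ be their
normalized mixture. It does not depend on $\rho$, and $H\le51r\,h_M$.

Let $\tau$ be the sum of the $k-r$ smallest eigenvalues of $\rho$. By (B2) and
the Eckart-Young theorem, $\tau\le b(\rho,\iD_{k,r})^2$. So it is enough to
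prove $b(\rho,\sigma)^2\le C(H+\tau+\eps)$.

{\it Step 1: a weighted quadratic error.} Put $\Delta=\rho-\sigma$ and
$\nu_m=\Tr\rho_{W_m}$. Let $l$ be the first $m\in\{1,\dots,r\}$ with
$\nu_m>2\mu_m$, and let $l=r$ if there is none. For $m<l$, (\ref{E:mass}) and
(\ref{E:block}) give $\|\Delta_{W_m}\|_2^2\le36\mu_m(h_m+h'_m)$. (If $\mu_m=0$,
then $\nu_m=0$ and $\Delta_{W_m}=0$.) Therefore
\begin{equation}\label{E:chi}
\chi:=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\lambda_{\min\{i,j,l\}}}
=\sum_{m<l}\Big(\frac1{\lambda_{m+1}}-\frac1{\lambda_m}\Big)
\|\Delta_{W_m}\|_2^2\le36H.
\end{equation}

{\it Step 2: the Bures distance.} Write $W=W_l$ and $Q=I-P_W$, and let
$$
Y=\theta Q+\rho_W+\sigma_W,\qquad
\Lambda={\rm Diag}(\lambda_1,\dots,\lambda_l,0,\dots,0)\le\sigma+Y.
$$
We have $\Delta=\Delta_W+G+G^*$, where for $i\le l$ we put
$G_{ii}=\Delta_{ii}/2$ and $G_{ij}=\Delta_{ij}$ $(j>i)$, and the other entries
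of $G$ are zero. With the inverse taken on the range of $Q$,
$\|\Lambda^{-1/2}G\|_2^2\le\chi/2$.

Let $x$ run over the basis of (B3), and write $A(x)=\<x,Ax\>$. Then
$$
\big(\rho(x)^{1/2}-\sigma(x)^{1/2}\big)^2
\le\frac{2\Delta(x)^2}{(\rho+\sigma+Y)(x)}+Y(x),
$$
because the first term alone is a bound if $Y(x)\le(\rho+\sigma)(x)$, and the
second one is a bound otherwise. Furthermore,
$\Delta(x)^2\le2\Delta_W(x)^2+8|G(x)|^2$, where
$$
|\Delta_W(x)|\le(\rho_W+\sigma_W)(x)\le Y(x),\qquad
|G(x)|^2\le\Lambda(x)\,\|\Lambda^{-1/2}Gx\|^2.
$$
Summing over $x$, we obtain
\begin{equation}\label{E:bures}
b(\rho,\sigma)^2\le8\chi+5(\mu_l+\nu_l)+r\theta.
\end{equation}
Since $\mu_r\le\mu_l$, it remains to show that
$\mu_l+\nu_l\le C(H+\tau+\eps)$.

{\it Step 3: the mass of the tail.} If one of $\mu_l,\nu_l$ is more than twice
the other, then (\ref{E:mass}) gives $\mu_l+\nu_l\le18h_l'\le18H$. Otherwise
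$l=r$ and
\begin{equation}\label{E:comp}
\mu_r/2\le\nu_r\le2\mu_r.
\end{equation}
In this case let
$D={\rm Diag}(\lambda_1,\dots,\lambda_r,\lambda_r,\dots,\lambda_r)$ and
$\tilde A=D^{-1/2}AD^{-1/2}$. Then
$$
\tilde\sigma\le I,\qquad\|\tilde\Delta\|_2^2\le\chi/\lambda_r,\qquad
\|Q-Q\tilde\sigma\|_2^2=\sum_{i\le r}(\theta/\lambda_i)^2\le r\theta/\lambda_r.
$$
Let $t_1\ge\dots\ge t_k$ be the eigenvalues of $\tilde\rho$, with orthonormal
eigenvectors $x_i$. The matrix $\tilde\rho$ is the sum of a positive matrix of
rank at most $r$ and a positive matrix of trace at most $\tau/\lambda_r$. Hence
$\sum_{i>r}t_i\le\tau/\lambda_r$. From
$Qx_i=(Q-Q\tilde\sigma)x_i-Q\tilde\Delta x_i+t_iQx_i$ we get
$$
\|Qx_i\|^2\le3\big(\|(Q-Q\tilde\sigma)x_i\|^2+\|\tilde\Delta x_i\|^2+t_i\big)
$$
for $t_i\le1$, and this is trivially true for $t_i>1$. Since $Q$ has rank $r$,
$$
\sum_{i\le r}\|P_Wx_i\|^2=\sum_{i>r}\|Qx_i\|^2\le3(r\theta+\chi+\tau)/\lambda_r.
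$$
If $t_i>2$, then $\|\tilde\Delta x_i\|\ge t_i-1\ge t_i/2$, so
$t_i\le2\|\tilde\Delta x_i\|^2$. Now we split the next sum into the terms with
$i>r$, those with $i\le r$ and $t_i\le2$, and the rest:
$$
\nu_r=\lambda_r\sum_it_i\|P_Wx_i\|^2\le\tau+6(r\theta+\chi+\tau)+2\chi
=8\chi+7\tau+\frac{\mu_r+\eps}4.
$$
By (\ref{E:comp}), $\mu_r\le32\chi+28\tau+\eps$ and $\mu_r+\nu_r\le3\mu_r$.
Together with (\ref{E:chi}) and (\ref{E:bures}), this completes the proof. \qed

\begin{example}\label{X:test}
For the entry observables, (\ref{E:two}) holds with a loss of order $k$. With
probability $1/2$, measure $E_{ii}$ for a uniformly chosen $i$. Otherwise
choose a pair $i<j$ with probability $(\sigma_{ii}+\sigma_{jj})/(k-1)$ and
measure one of its two observables, with equal probabilities. Call this mixture
$M$, and put $\Delta=\rho-\sigma$ and $a_i=\rho_{ii}+\sigma_{ii}$. Then
$$
h_M(\rho,\sigma)\ge\frac1{2k}\sum_i\frac{\Delta_{ii}^2}{a_i}
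+\frac1{2k}\sum_{i<j}\frac{\sigma_{ii}+\sigma_{jj}}{a_i+a_j}|\Delta_{ij}|^2.
$$
Say that $i$ is heavy if $\rho_{ii}>2\sigma_{ii}$. For a heavy $i$,
$\sum_j|\Delta_{ij}|^2\le2a_i\le18\Delta_{ii}^2/a_i$. So the first sum controls
the heavy rows and columns, and also the diagonal. If neither $i$ nor $j$ is
heavy, then $a_i+a_j\le3(\sigma_{ii}+\sigma_{jj})$, so the second sum controls
the other entries. Consequently,
$\|\rho-\sigma\|_2^2\le Ck\,h_M(\rho,\sigma)$ for all $\rho\in\iD_k$. \qed
\end{example}

\section{Sequential estimate}

In the scheme below, each copy is measured by the measurement adapted to the
current posterior mean. The analysis combines ideas from statistics. The sum of
the prediction errors is bounded by an entropy \cite{YB,RV}, the parameter is
replaced by a nearby point of a net \cite{DV}, local entropy removes a
logarithm \cite{LC}, and the minimax theorem leads from priors to the worst
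case, as in \cite{LS}.

\begin{prop}\label{P:upper}
Let $d$ be the Hilbert-Schmidt or the Bures distance, let $K\ge1$ and
$C_0\ge0$. Assume that for every $\sigma\in\iD_k$ and $\eps>0$, a given class
of measurements contains an $M$ such that
\begin{equation}\label{E:test}
d(\rho,\sigma)^2\le K\,h_M(\rho,\sigma)+C_0\,d(\rho,\iD_{k,r})^2+\eps
\qquad(\rho\in\iD_k).
\end{equation}
Let $\Theta\subset\iD_k$ be a compact set on which
$d(\rho,\iD_{k,r})^2\le Kkr/n$. Then there is a scheme using this class for
which
$$
\sup_{\rho\in\Theta}\Ex d(\Phi_n,\rho)^2\le C_1\frac{Kkr}n,
$$
where $C_1$ depends only on $C_0$.
\end{prop}

\proof
We first count points. If $\iN\subset\iD_{k,r}$ is $\delta$-separated, then
\begin{equation}\label{E:pack}
\#\{X\in\iN:d(X,T)\le u\delta\}\le(2+u)^{24kr}\qquad(T\in\iD_k,\ u\ge0).
\end{equation}
To see this, assume $u>0$ and fix a point $X_0$ of the set. All the others are
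within $2u\delta$ of it. For the Bures distance, (B2) represents them by
$\delta$-separated $k\times r$ matrices in a Euclidean ball of radius
$2u\delta$. By comparison of volumes there are at most $(1+4u)^{2kr}$ of them.
For the Hilbert-Schmidt distance, write $X-X_0=UZ$, where $U$ is $k\times2r$,
$\|U\|\le1$ and $\|Z\|_2\le2u\delta$. In the norm $2u\delta\|U\|+\|Z\|_2$ the
pairs $(U,Z)$ are $\delta$-separated and lie in a ball of radius $4u\delta$.
Their number is at most $(1+8u)^{8kr}$. Both bounds imply (\ref{E:pack}).

Let $\rho$ be random, with an arbitrary prior on $\Theta$. Denote the first $t$
outcomes by $O_t$, and put $\sigma_t=\Ex(\rho\,|\,O_t)$ and
$\delta_j^2=Kkr/2^j$. The first copy is measured by any member of the class.
For $2^j\le t<2^{j+1}$, copy $t+1$ is measured by the $M$ of (\ref{E:test})
belonging to $\sigma_t$ and $\eps=\delta_j^2$. Let $\beta(t)$ be the smallest
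value of $\Ex d(T,\rho)^2$ over the estimates $T$ based on $O_t$. It is
non-increasing in $t$. We show that $u_j:=\beta(2^j)/\delta_j^2$ stays bounded.

Fix $j$ with $2^{j+1}\le n$ and write $\delta=\delta_j$. Take a maximal
$\delta$-separated set $\iN\subset\iD_{k,r}$, and let $X$ be its point nearest
to $\rho$, with ties broken in a fixed order. Then $d(\rho,X)\le2\delta$. Put
$\rho_t=\Ex(\rho\,|\,X,O_t)$. Balls are convex, so $d(\rho_t,X)\le2\delta$ as
well. For $2^j\le t<2^{j+1}$, inequality (\ref{E:test}) applied to $\rho_t$
gives
$$
d(\rho,\sigma_t)^2\le32\delta^2+2d(\rho_t,\sigma_t)^2
\le(34+8C_0)\delta^2+2K\,h_M(\rho_t,\sigma_t).
$$
Outcome probabilities are linear in the state. Hence, given $(X,O_t)$, the next
outcome is distributed as in the state $\rho_t$, and given $O_t$, as in the
state $\sigma_t$. By (\ref{E:hell}), $\Ex h_M(\rho_t,\sigma_t)$ is at most
twice the conditional mutual information of $X$ and this outcome. The latter
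equals $S(X|O_t)-S(X|O_{t+1})$, where $S$ is the Shannon entropy. Averaging
over $t$, we get
\begin{equation}\label{E:rec}
\beta(2^{j+1})\le(34+8C_0)\delta^2+\frac{4K}{2^j}\,S(X|O_{2^j}).
\end{equation}

Let $T$ attain $\beta(2^j)$, and put $g(X')=(2+d(X',T)/\delta)^{-48kr}$ for
$X'\in\iN$. By (\ref{E:pack}), the $i$th nearest point to $T$ has
$g\le i^{-2}$. Thus $\sum_{X'}g(X')\le2$. The Gibbs and Jensen inequalities now
give
$$
S(X|O_{2^j})\le\log2-\Ex\log g(X)\le\log2+48kr\log(4+\sqrt{u_j}).
$$
Substitution into (\ref{E:rec}) yields
$u_{j+1}\le74+16C_0+384\log(4+\sqrt{u_j})$. Since $u_0\le2$, the numbers $u_j$
are bounded in terms of $C_0$. Therefore $\beta(n)\le C_1'Kkr/n$, where $C_1'$
depends only on $C_0$.

The risk of a scheme is a continuous function on $\Theta$, and these functions
form a convex set because a random choice of the scheme is allowed. The priors
form a weakly compact convex set, and the mean risk is affine and continuous in
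each variable. By the minimax theorem \cite{Sion}, the infimum over the schemes
and the supremum over the priors can be exchanged. So $C_1=C_1'+1$ will do.
\qed

{\bf An explicit scheme.} For $\Theta=\iD_{k,r}$ the minimax theorem can be
avoided at the price of a logarithm. Let $\iN$ be a maximal $1/(nk)$-separated
subset of $\iD_{k,r}$ in Hilbert-Schmidt distance. Take the uniform prior on
the states $(nX+I/k)/(n+1)$, $X\in\iN$, and always use the measurement adapted
to $\sigma_t$ with $\eps=1/n$. Every $\rho\in\iD_{k,r}$ is majorized by $1+1/n$
times one of these states. Hence the probability of any sequence of outcomes in
the state $\rho$ is at most $e|\iN|$ times its prior probability. The chain
rule for $\KL$ and (\ref{E:hell}) give
$\sum_{t<n}\Ex h_M(\rho,\sigma_t)\le2+2\log|\iN|$. By (\ref{E:test}),
(\ref{E:pack}) and convexity, the mean of $\sigma_0,\dots,\sigma_{n-1}$ has
risk at most $CKkr\log(nk)/n$.

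\medskip
For lower bounds we use a van Trees inequality, a method applied to state
estimation by Gill and Massar \cite{GM}. Related Fisher information bounds for
low rank are in \cite{NZ}.

\begin{prop}\label{P:lower}
Let $W$ be a subspace of dimension $w\ge2q$, where $q\ge1$. Let $0<\mu\le1$,
and let $\omega\ge0$ be supported on $W^\perp$ with trace $1-\mu$. For a rank
$q$ projection $P\le P_W$, put $\rho_P=\omega+\mu P/q$ and $P'=P_W-P$. Assume
that
$$
\frac{2\mu^2}{q^2}\sum_x\frac{\|P'M_xP\|_2^2}{\Tr M_x\rho_P}\le J
$$
for all $P$ and all the allowed measurements. Put
$\eta=\min\{q/2,\,w^2q^2/(4nJ)\}$. Then every scheme satisfies
$$
\sup_P\Ex\|\Phi_n-\rho_P\|_2^2\ge\frac{\mu^2\eta}{4q^2},\qquad
\sup_P\Ex b(\Phi_n,\rho_P)^2\ge\frac{\mu\eta}{8q}.
$$
\end{prop}

\proof
Let $P$ be uniformly distributed. For the mean risk it is enough to consider
schemes without initial randomization. Replacing $\Phi_n$ by a nearest state of
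the form $\rho_T$ multiplies the loss by at most 4. If $\varphi_i$ are the
principal angles of $P$ and $T$, then
$$
b(\rho_P,\rho_T)^2=\frac{2\mu}q\sum_{i=1}^q(1-\cos\varphi_i)
\ge\frac\mu q\sum_{i=1}^q\sin^2\varphi_i=\frac\mu{2q}\|P-T\|_2^2.
$$
So in both cases we must show that $\alpha:=\Ex\|T-P\|_2^2\ge\eta$.

On the Grassmann manifold with the Hilbert-Schmidt metric, the function
$f_A(P)=\Tr AP$ of a self-adjoint $A$ has gradient $PAP'+P'AP$ and Laplacian
$2\Tr A(qP_W-wP)$. Let $L_o(P)$ be the probability of the outcome sequence $o$.
Its gradient vanishes where $L_o=0$. The scores of the successive outcomes are
martingale differences, and by assumption their conditional mean squares are at
most $J$. Thus $\Ex\|\nabla\log L_o\|_2^2\le nJ$. Integration by parts, the
Schwarz inequality and $\|\nabla f_T\|_2\le\|T-P\|_2$ give
$$
2\,\Ex(w\Tr TP-q^2)=\Ex\<\nabla\log L_o,\nabla f_T\>\le\sqrt{nJ\alpha}.
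$$
The left-hand side is $2wq-w\alpha-2q^2\ge w(q-\alpha)$. If $\alpha<q/2$, it
follows that $\alpha\ge w^2q^2/(4nJ)$. \qed

\section{Estimations with few levels}

\begin{thm}\label{T:HS}
For all $n\ge1$, $k\ge2$, $1\le r\le k$ and $s\ge2$,
$$
R_2(n,k,r,s)\asymp\min\Big\{1,\sqrt{\frac kn},\frac{kr}n\Big\}.
$$
If only the entry observables of Example \ref{X:entry} and their mixtures are
allowed, still chosen adaptively, then the minimax risk has the order
$\min\{1,k/\sqrt n,k^2r/n\}$.
\end{thm}

\proof
Let $a=k/n$ in the first case and $a=k^2/n$ in the second. The claimed order is
$\min\{1,\sqrt a,ar\}$. Put $r_0=\lceil a^{-1/2}\rceil$.

Condition (\ref{E:test}) holds for every rank with $C_0=0$. We can take $K=36$
by (\ref{E:two}) in the first case, and $K=Ck$ with $C\ge1$ by Example
\ref{X:test} in the second. Proposition \ref{P:upper} gives the bound $Car$,
and the bound 2 is trivial. It remains to get $C\sqrt a$ when $a<1$ and
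$r_0<r$. Given $\rho\in\iD_k$, keep its $r_0$ largest eigenvalues and
distribute the remaining mass $\tau$ equally among them. The squared distance
of the new state from $\rho$ is at most
$\tau^2/r_0+\tau(1-\tau)/r_0\le1/r_0\le ar_0$. Thus Proposition \ref{P:upper}
applies with rank $r_0$ and $\Theta=\iD_k$, and it gives
$Car_0\le2C\sqrt a$.

For the lower bound, use Proposition \ref{P:lower} with $W=\bbbc^k$ and
$\mu=1$. Every positive $M_x$ satisfies
\begin{equation}\label{E:off}
\|P'M_xP\|_2^2\le(\Tr M_xP)(\Tr M_xP'),
\end{equation}
so $J=2k/q$ works for all measurements. An entry observable has at most three
spectral projections, and each satisfies $\|P'M_xP\|_2^2\le\Tr M_xP$. So
$J=6/q$ works in the second case. In both cases the risk is at least
$c\min\{1/q,aq\}$. The choice $q=\min\{r,r_0,\lfloor k/2\rfloor\}$ completes
the proof. \qed

The estimate can be replaced by the nearest point of $\iD_{k,r}$, which at most
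doubles its error. The difference from the true state then has rank at most
$2r$, so 2-level measurements also give
\begin{equation}\label{E:trace}
\sup_{\rho\in\iD_{k,r}}\Ex\|\Phi_n-\rho\|_1^2\le C\,\frac{kr^2}n.
\end{equation}
This is the order obtained in \cite{GKKT} with the uniform POVM. For the
fidelity, two levels are not enough in general.

\begin{example}\label{X:hidden}
Let $2\le s<k$. Put $u=(e_1+\dots+e_s)/\sqrt s$, and let $V$ be the orthogonal
complement of $u$ in the span of $e_1,\dots,e_s$. For $0<\mu\le1/2$ the states
$$
\rho_\pm=\frac{1-\mu}{s-1}P_V+\frac\mu2(e_{s+1}\pm u)(e_{s+1}\pm u)^*
$$
have rank $s$, and $b(\rho_+,\rho_-)^2=2\mu$.

Let $v$ have at most $s$ non-zero coordinates. We have
$|\<v,(\rho_+-\rho_-)v\>|\le2\mu|v_{s+1}|\,|\<u,v\>|$. If $v_{s+1}\ne0$, then
$v_j=0$ for some $j\le s$. Since $v_j=\<u,v\>/\sqrt s+(P_Vv)_j$, this forces
$|\<u,v\>|^2\le s\|P_Vv\|^2$. In other words, a detector which is sensitive to
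the sign must also respond to the large part of the state. It follows that
$$
\frac{\<v,(\rho_+-\rho_-)v\>^2}{\<v,(\rho_++\rho_-)v\>}\le4\mu^2s^2|v_{s+1}|^2.
$$
Splitting the effects into such terms $vv^*$, we get
$h_M(\rho_+,\rho_-)\le4\mu^2s^2$ for every $s$-level measurement. \qed
\end{example}

\begin{thm}\label{T:fid}
Let $n\ge1$, $k\ge2$ and $1\le r\le k$.
\begin{itemize}
\item[(i)] If $s\ge\min\{r+1,k\}$, then
$$
R_b(n,k,r,s)\asymp\min\Big\{1,\frac{kr^2}n\Big\}.
$$
\item[(ii)] If $2\le s<\min\{r+1,k\}$, then
$$
\frac1{32\,s\sqrt n}\le R_b(n,k,r,s)\le C\,r\sqrt{\frac kn}.
$$
\item[(iii)] There is an absolute constant $c_1>0$ such that if $2\le s\le k$
and $s\log(ek/s)\le c_1r$, then $R_b(n,k,r,s)\asymp\min\{1,r\sqrt{k/n}\}$.
\end{itemize}
\end{thm}

\proof
(i) All the $(r+1)$-level measurements are allowed. By Proposition
\ref{P:fid}, condition (\ref{E:test}) holds for $d=b$ with $K=Cr$ and an
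absolute $C_0$. Proposition \ref{P:upper} and $b^2\le2$ give the upper bound.
The lower bound is Proposition \ref{P:lower} with $W=\bbbc^k$, $\mu=1$,
$q=\min\{r,\lfloor k/2\rfloor\}\ge r/3$ and $J=2k/q$.

(ii) The upper bound follows from (\ref{E:trace}) and (B1). Since $s\le r$, the
states of Example \ref{X:hidden} belong to $\iD_{k,r}$. Choose
$\mu=1/(2s\sqrt n)$. By (\ref{E:hell}), the two outcome distributions of any
$s$-level measurement have affinity $\sum_x\sqrt{p_xp'_x}\ge1-1/(2n)$. By
successive conditioning, the distributions $L^\pm$ of the whole outcome
sequence have affinity at least $(1-1/(2n))^n\ge1/2$. The Schwarz inequality
gives $\sum_o\min\{L_o^+,L_o^-\}\ge1/8$. For every outcome sequence,
$b(\Phi_n,\rho_+)^2+b(\Phi_n,\rho_-)^2\ge\mu$. So the sum of the two risks is
at least $\mu/8$.

(iii) For small $c_1$ the assumption implies $r\ge4$ and $s<r$, so the upper
bound is in (ii). Let $m=\lfloor r/2\rfloor$ and $q=\lfloor r/4\rfloor$. We use
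the restricted isometry property of random projections \cite{BDDW}: if
$s\log(ek/s)\le cm$, then there is an $m$-dimensional subspace $V$ such that
$\|P_Vv\|^2\ge m\|v\|^2/(2k)$ for all $v$ with at most $s$ non-zero
coordinates. (The real statement implies the complex one by complexification.)

Apply Proposition \ref{P:lower} with $W=V^\perp$, $\omega=(1-\mu)P_V/m$ and
$\mu\le1/2$. Here $w\ge k/2\ge2q$, and the states $\rho_P$ have rank at most
$r$. Every $s$-level effect satisfies $\Tr M_x\rho_P\ge(\Tr M_x)/(4k)$, so by
(\ref{E:off}) we can take $J=8k\mu^2/q$. The risk is therefore at least
$c\mu\min\{1,kr^2/(n\mu^2)\}$. Choose $\mu=\min\{1/2,r\sqrt{k/n}\}$. \qed

For pure states, Theorem \ref{T:fid} says that two levels give the mean
infidelity $Ck/n$. For states of rank two and $k\ge3$, the rate $1/n$ needs
three levels. If nothing is known about the rank, then the worst-case rate
$1/n$ needs the interference of all the $k$ levels.

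\section{Conclusion}

The number of interfering levels needed for optimal adaptive single-copy
estimation has been determined for both usual measures of accuracy. For the
Hilbert-Schmidt distance it is two, whatever the rank. The original entry
observables are weaker than general 2-level measurements: with the best
adaptive choice, they need of the order of $k$ times as many copies. For the
fidelity the number is $\min\{r+1,k\}$. From this threshold on, the mean
infidelity has the order $\min\{1,kr^2/n\}$. Below it, with $s\ge2$, the rate
in $n$ is $n^{-1/2}$.

Three questions are left open. Below the threshold, the sharp dependence on $k$
and $r$ is known only under the condition of Theorem \ref{T:fid}(iii). The
schemes change the measurement after every copy, and it is not known how few
changes are enough. Finally, the bounds without logarithmic factors are
existence results, and a fast algorithm attaining them remains to be found.

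\end{document}
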